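\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Adaptive Mirror Descent With Non-Smooth Inequality Constraints:\\ A Short Proof by Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization under a non-smooth convex constraint and give a short proof of the main theorem of Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov on Mirror Descent with adaptive stepsizes and an adaptive stopping rule. The algorithm, the proximal setup and the constant in the complexity bound are unchanged. The proof follows the tangent plane of the prox-function along the iterations, and its only calculation is the completion of a square. It uses neither the three-point identity nor separate sums for productive and non-productive steps. The results on dual solutions and on non-Lipschitz objectives follow in a few lines each.
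\end{abstract}

\section{Introduction}
\label{S:Intro}

We study a first-order method which minimizes a convex function under a non-smooth convex constraint without being told any Lipschitz constant. Our aim is to prove its convergence with as little calculation as possible.

The method goes back to Polyak \cite{polyak}, whose scheme follows a subgradient of the constraint when the constraint is violated, and a subgradient of the objective otherwise. Accounts of the Euclidean case can be found in \cite{nesterov2004,chewi}. Mirror Descent \cite{ny,bt} allows general norms; for versions with functional constraints, see \cite{ny,comirror,jn}. Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov \cite{bdgst}, building on \cite{bayandina}, analyzed a version in which both the stepsizes and the stopping rule are adaptive. We take this result, \cite[Theorem~1]{bdgst}, as their main theorem. Their other deterministic theorems modify it or apply it.

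The proofs in \cite{bayandina,bdgst}, and the later ones for related schemes in \cite{ssgt,nesterov2023}, share one plan. A one-step estimate is derived from the three-point identity for the Bregman divergence \cite{ct}, or quoted. It is written out for each of the two kinds of steps, and the resulting sums are added and regrouped. We replace this plan by two observations. First, the stepsize is such that the tangent plane of the prox-function, tilted by the step and slightly lowered, stays below the graph. It therefore lies below the next tangent plane. Second, if a weighted mean is at most $\e$, it remains so when terms larger than $\e$ are deleted. The first observation does not depend on the kind of step, and the second disposes of the constraint.

The ingredients have precedents. Up to sign, the value of the tangent plane at the solution is the original Lyapunov function of Nemirovsky and Yudin \cite{ny}. Accumulating affine lower bounds is familiar from \cite{nesterov2009,sss}. Weighted sums of residuals, with non-productive terms discarded by their sign, appear in the accuracy certificates of \cite{nor}. The inequality \eqref{eq:chain} that we reach is the classical regret bound. What we offer is a shorter way to this bound and from it to the theorem.

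In precise terms, the problem is
\begin{equation}
\label{eq:problem}
\min\{f(x):\ x\in X,\ g(x)\le 0\},
\end{equation}
where $E$ is a finite-dimensional real vector space, $X\subseteq E$ is closed and convex, and $f:X\to\R$ and $g:E\to\R$ are convex. We fix a solution $x_*$. No Slater condition is needed.

Section~\ref{S:MD} recalls the proximal setup and proves the one lemma we use. Section~\ref{S:Det} proves the main theorem and then Theorems~2 and~5 of \cite{bdgst}. Section~\ref{S:Disc} compares the argument with the earlier one.

\medskip\noindent
\textbf{Notation:} An inequality between functions is meant to hold at every point of $X$.

\section{Mirror Descent Basics and Tangent Planes}
\label{S:MD}

We work in the proximal setup of \cite{bdgst}. Fix a norm $\|\cdot\|$ on $E$, with dual norm $\|\cdot\|_*$ on $E^*$. The \emph{prox-function} $d:X\to\R$ is continuous and convex, with $\min_X d=0$. On the set $X^0$ of points where $d$ has a subgradient, a continuous selection $\nabla d$ of subgradients is given. We call the affine function
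\[
\ell[x](u)=d(x)+\la\nabla d(x),u-x\ra
\]
the \emph{tangent} at $x\in X^0$. The prox-function is assumed to be $1$-strongly convex:
\begin{equation}
\label{eq:sc}
d(u)-\ell[x](u)\ge\tfrac12\|u-x\|^2,\qquad x\in X^0,\ u\in X.
\end{equation}
The Mirror Descent step from $x\in X^0$ with a vector $p\in E^*$ is
\begin{equation}
\label{eq:step}
\mathrm{Mirr}[x](p)=\arg\min_{u\in X}\big\{\la p,u\ra+d(u)-\ell[x](u)\big\}.
\end{equation}

The next lemma says that a plane lying under the graph of $d$ also lies under the tangent at the point where the vertical gap is smallest. It is the first-order optimality condition in geometric form; compare \cite{ct}.

\begin{lemma}
\label{L:tangent}
Let $a$ be an affine function with $a\le d$, and let $z$ minimize $d-a$ over $X$. Then $a\le\ell[z]$.
\end{lemma}

\begin{proof}
The function $\ell[z]-a$ is the linearization of $d-a$ at $z$. By the optimality condition, its minimum over $X$ is attained at $z$, where it equals $d(z)-a(z)\ge0$.
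\end{proof}

\begin{remark}
The earlier proofs take the optimality condition as known. For completeness, here is the standard check that it holds for the selection $\nabla d$. The slope of $a$ is a subgradient of $d$ at $z$, so $z\in X^0$. Put $\psi=d-a$. For $u$ in the relative interior of $X$ and $0<s\le1$, the point $y=z+s(u-z)$ is in the relative interior, hence in $X^0$, and $s\la\nabla\psi(y),u-z\ra\ge\psi(y)-\psi(z)\ge0$. Dividing by $s$ and letting $s\to0$ gives $\la\nabla\psi(z),u-z\ra\ge0$. By density, this holds for all $u\in X$.
\end{remark}

\section{Deterministic Constrained Problems}
\label{S:Det}

Throughout this section, $g$ is Lipschitz continuous on $X$ with constant $M_g$. As in \cite{bdgst}, a Lipschitz constant is understood to bound the dual norms of the subgradients supplied to the method, which is automatic at interior points of $X$. A point $\tilde x\in X$ is an \emph{$\e$-solution} of \eqref{eq:problem} if
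\begin{equation}
\label{eq:sol}
f(\tilde x)-f(x_*)\le\e,\qquad g(\tilde x)\le\e.
\end{equation}

\subsection{Lipschitz Objective Function}

Here $f$ is also Lipschitz continuous on $X$, with constant $M_f$. Algorithm~\ref{A:MD} is Algorithm~1 of \cite{bdgst}, with the subgradient used at step $k$ denoted by $p_k$.

\begin{algorithm}[ht]
\caption{Adaptive Mirror Descent \cite{bayandina,bdgst}}
\label{A:MD}
\begin{algorithmic}[1]
\REQUIRE $\e>0$ and $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$.
\STATE $x^0=\arg\min_{x\in X}d(x)$, \ $I=\emptyset$, \ $k=0$.
\REPEAT
\IF{$g(x^k)\le\e$}
\STATE Take a subgradient $p_k$ of $f$ at $x^k$ and put $k$ into $I$ (productive step).
\ELSE
\STATE Take a subgradient $p_k$ of $g$ at $x^k$ (non-productive step).
\ENDIF
\STATE $M_k=\|p_k\|_*$, \ $h_k=\e/M_k^2$, \ $x^{k+1}=\mathrm{Mirr}[x^k](h_kp_k)$.
\STATE $k\gets k+1$.
\UNTIL{$\sum_{j<k}M_j^{-2}\ge2\Theta_0^2/\e^2$}
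\ENSURE $\bar x^k=\sum_{j\in I}h_jx^j\big/\sum_{j\in I}h_j$.
\end{algorithmic}
\end{algorithm}

The stepsize presupposes $p_k\ne0$. This holds at a non-productive step, because there $g(x^k)>g(x_*)$. If $p_k=0$ at a productive step, then $x^k$ is already an $\e$-solution and can be returned. We therefore assume $p_k\ne0$.

\begin{theorem}[{\cite[Theorem 1]{bdgst}}]
\label{T:main}
Let $f$ and $g$ be Lipschitz continuous with constants $M_f$ and $M_g$, and let $d(x_*)\le\Theta_0^2$. Then Algorithm~\ref{A:MD} makes at most
\begin{equation}
\label{eq:count}
\left\lceil\frac{2\max\{M_f^2,M_g^2\}\,\Theta_0^2}{\e^2}\right\rceil
\end{equation}
iterations. When it stops, $I\neq\emptyset$ and $\bar x^k$ is an $\e$-solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Each iteration adds at least $1/\max\{M_f^2,M_g^2\}$ to the sum in the stopping rule, which gives \eqref{eq:count}.

Consider the affine functions
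\[
r_j(u)=\la p_j,x^j-u\ra,\qquad a_j=\ell[x^j]+h_j\big(r_j-\tfrac\e2\big).
\]
For $u\in X$ and $t=\|u-x^j\|$, inequality \eqref{eq:sc} and the equality $\e=h_jM_j^2$ give
\begin{equation}
\label{eq:square}
d(u)-a_j(u)\ \ge\ \tfrac12t^2-h_jM_jt+\tfrac12h_j^2M_j^2\ =\ \tfrac12(t-h_jM_j)^2\ \ge\ 0.
\end{equation}
Since $x^0$ minimizes $d-0$ and $x^{j+1}$ minimizes $d-a_j$, Lemma~\ref{L:tangent} gives $\ell[x^0]\ge0$ and $\ell[x^{j+1}]\ge a_j$. So the tangent starts non-negative, and step $j$ adds at least $h_j(r_j-\frac\e2)$ to it. Hence, for every $u\in X$ with $d(u)\le\Theta_0^2$,
\begin{equation}
\label{eq:chain}
\sum_{j<k}h_j\big(r_j(u)-\tfrac\e2\big)\ \le\ \ell[x^k](u)\ \le\ d(u)\ \le\ \Theta_0^2\ \le\ \tfrac\e2\sum_{j<k}h_j,
\end{equation}
the last inequality being the stopping rule. That is, \emph{the mean of the numbers $r_j(u)$ with weights $h_j$ is at most $\e$.}

Take $u=x_*$. Every non-productive term exceeds $\e$, since $r_j(x_*)\ge g(x^j)-g(x_*)>\e$. Deleting these terms therefore leaves a non-empty family, indexed by $I$, whose weighted mean is still at most $\e$. For $j\in I$ we have $f(x^j)-f(x_*)\le r_j(x_*)$ and $g(x^j)\le\e$. Averaging over $I$ and using the convexity of $f$ and $g$ gives \eqref{eq:sol} for $\bar x^k$.
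\end{proof}

The same inequality \eqref{eq:chain} yields a dual solution. Let $g=\max_{1\le i\le m}g_i$ with convex $g_i$, let $X$ be bounded, and define the dual function
\[
\varphi(\lambda)=\min_{u\in X}\Big\{f(u)+\sum_{i=1}^m\lambda_ig_i(u)\Big\},\qquad\lambda\in\R^m_+.
\]
At a non-productive step $j$, choose an index $i(j)$ with $g_{i(j)}(x^j)=g(x^j)$, and let $p_j$ be a subgradient of $g_{i(j)}$ at $x^j$. Put
\[
\bar\lambda_i^k=\sum_{j\notin I:\ i(j)=i}h_j\Big/\sum_{j\in I}h_j.
\]
We assume $\max_Xd\le\Theta_0^2$. In \cite{bdgst} this hypothesis is introduced in the text preceding Theorem~2 and is used in its proof.

\begin{theorem}[{\cite[Theorem 2]{bdgst}}]
\label{T:dual}
Under these assumptions and those of Theorem~\ref{T:main}, the iteration bound \eqref{eq:count} holds, and
\[
f(\bar x^k)-\varphi(\bar\lambda^k)\le\e,\qquad g(\bar x^k)\le\e.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{T:main}, only the duality gap remains to be bounded. Now \eqref{eq:chain} gives $\sum_{j<k}h_j(r_j(u)-\e)\le0$ for all $u\in X$. The number $r_j(u)-\e$ is at least $f(x^j)-f(u)-\e$ for $j\in I$, and at least $-g_{i(j)}(u)$ for $j\notin I$. Dividing by $\sum_{j\in I}h_j$ and using the convexity of $f$, we get
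\[
f(\bar x^k)-\e\le f(u)+\sum_{i=1}^m\bar\lambda_i^kg_i(u).
\]
It remains to minimize over $u\in X$.
\end{proof}

\subsection{Non-Lipschitz Objective Function}

We now drop the Lipschitz condition on $f$. As in \cite{nesterov2004,bdgst}, the quality of a point $x$ with subgradient $\nabla f(x)$ is measured by
\[
v_f[x_*](x)=\frac{\la\nabla f(x),x-x_*\ra}{\|\nabla f(x)\|_*},
\]
which is set to zero if $\nabla f(x)=0$. Make two changes in Algorithm~\ref{A:MD}. At productive steps use $p_k=\nabla f(x^k)/\|\nabla f(x^k)\|_*$, so that $M_k=1$ and $h_k=\e$. As the output $\bar x^k$, take a productive iterate with the least value of $f$. The iterates, the stopping rule and the output are then exactly those of Algorithm~3 in \cite{bdgst}.

\begin{theorem}[{\cite[Theorem 5]{bdgst}}]
\label{T:general}
Let $g$ be Lipschitz continuous with constant $M_g$, and let $d(x_*)\le\Theta_0^2$. Then the modified algorithm makes at most $\lceil2\max\{1,M_g^2\}\Theta_0^2/\e^2\rceil$ iterations. When it stops, $I\ne\emptyset$ and
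\[
\min_{j\in I}v_f[x_*](x^j)\le\e,\qquad g(\bar x^k)\le\e.
\]
\end{theorem}

\begin{proof}
Apart from its last two sentences, the proof of Theorem~\ref{T:main} uses nothing about the productive vectors $p_j$ except their norms. It thus gives the iteration bound with $1$ in place of $M_f$, shows that $I\ne\emptyset$, and bounds by $\e$ the mean over $I$ of the numbers $r_j(x_*)=v_f[x_*](x^j)$. Their minimum is no larger. Finally, $g(\bar x^k)\le\e$ because $\bar x^k$ is a productive iterate.
\end{proof}

\section{Discussion}
\label{S:Disc}

We close with a comparison and a comment on the scope of the argument.

Both our proof and the earlier one rest on the optimality condition, the strong convexity of $d$, and the convexity of $f$ and $g$. The Bregman divergence is $V[x]=d-\ell[x]$, so our inequality $\ell[x^{j+1}]\ge a_j$ is equivalent to the usual one-step estimate. The difference lies in the work needed to obtain and use it.

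\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.29\textwidth}}
\hline
Task & In \cite{bdgst} & Here\\
\hline
One step & Split an inner product at $x^{j+1}$, expand into three divergences, bound one of them, conjugate the squared norm & The square \eqref{eq:square} and Lemma~\ref{L:tangent}\\
Starting point & A separate estimate of $V[x^0](x_*)$ & The same lemma with $a=0$\\
Constraint & Sum two families of inequalities, regroup the stepsizes, and track strictness to get $I\ne\emptyset$ & Delete the terms above $\e$ from one mean\\
Extensions & Repeat the summation for each theorem & Reuse \eqref{eq:chain}\\
\hline
\end{tabular}
\end{center}

\noindent
The three-point identity is not needed because strong convexity is applied before the step is taken. Inequality \eqref{eq:square} involves only $x^j$ and $u$, and the new point $x^{j+1}$ enters no calculation.

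The restart analysis for strongly convex problems in \cite[Theorem~3]{bdgst} uses only the statement of Theorem~\ref{T:main}, so it is unaffected. We have not reproved the randomized results of \cite{bdgst}. One of them, Theorem~6 there, concerns a stochastic analogue of the adaptive stopping rule and does not hold as stated. That method stops once $k\ge\frac{2\Theta_0}{\e}(\sum_{j<k}M_j^2)^{1/2}$, where $M_j$ is the norm of the sampled subgradient, and returns the average of the productive iterates. The theorem asserts that the expected error in $f$ is at most $\e$. Take
\[
X=[-1,1],\quad d(x)=\tfrac12x^2,\quad f(x)=x,\quad g(x)=|x|-2,\quad\Theta_0=2,\quad\e=\tfrac14,
\]
and let the sampled derivative of $f$ be $1/20$ or $39/20$ with equal probabilities. This oracle is bounded and unbiased, and $V[x](y)\le\Theta_0^2$ on $X\times X$, as that theorem requires. With probability $1/2$ the method stops after one step and returns $x^0=0$, whose error is $1$. The error is never negative, so its expectation is at least $1/2>\e$.

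\begin{thebibliography}{99}

\bibitem{bayandina}
A.~Bayandina.
Adaptive mirror descent for constrained optimization.
arXiv:1705.02029, 2017.

\bibitem{bdgst}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov.
Mirror descent and convex optimization problems with non-smooth inequality constraints.
In \emph{Large-Scale and Distributed Optimization}, Lecture Notes in Mathematics 2227, pages 181--213. Springer, 2018.
Statements and numbering refer to arXiv:1710.06612.

\bibitem{comirror}
A.~Beck, A.~Ben-Tal, N.~Guttmann-Beck, and L.~Tetruashvili.
The CoMirror algorithm for solving nonsmooth constrained convex problems.
\emph{Operations Research Letters}, 38:493--498, 2010.

\bibitem{bt}
A.~Beck and M.~Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex optimization.
\emph{Operations Research Letters}, 31:167--175, 2003.

\bibitem{ct}
G.~Chen and M.~Teboulle.
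Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3:538--543, 1993.

\bibitem{chewi}
S.~Chewi.
Lectures on optimization.
arXiv:2605.07006, 2026.

\bibitem{jn}
A.~Juditsky and A.~Nemirovski.
First-order methods for nonsmooth convex large-scale optimization, I: General purpose methods.
In \emph{Optimization for Machine Learning}, pages 121--148. MIT Press, 2012.

\bibitem{nor}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
\emph{Mathematics of Operations Research}, 35:52--78, 2010.

\bibitem{ny}
A.~Nemirovsky and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{nesterov2004}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{nesterov2009}
Yu.~Nesterov.
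Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 120:221--259, 2009.

\bibitem{nesterov2023}
Yu.~Nesterov.
Primal subgradient methods with predefined stepsizes.
arXiv:2311.13838, 2023.

\bibitem{polyak}
B.~T. Polyak.
A general method of solving extremum problems.
\emph{Soviet Mathematics Doklady}, 8:593--597, 1967.

\bibitem{sss}
S.~Shalev-Shwartz and Y.~Singer.
A primal-dual perspective of online learning algorithms.
\emph{Machine Learning}, 69:115--142, 2007.

\bibitem{ssgt}
F.~Stonyakin, A.~Stepanov, A.~Gasnikov, and A.~Titov.
Mirror descent for constrained optimization problems with large subgradient values of functional constraints.
\emph{Computer Research and Modeling}, 12:301--317, 2020. arXiv:1908.00218.

\end{thebibliography}

\end{document}
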